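\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\twonorm}[1]{\|#1\|_{\ell_2}}
\newcommand{\x}{\bm{x}}
\newcommand{\h}{\bm{h}}
\newcommand{\va}{\bm{a}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mT}{\bm{T}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}

\title{A Short Proof of Phase Retrieval from\\ Coded Diffraction Patterns}
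\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cand\`es, Li and Soltanolkotabi showed that PhaseLift recovers a fixed signal
in $\C^n$ from on the order of $\log^4 n$ random coded diffraction patterns.
This paper gives a short, self-contained proof of their theorem, with
$\log^2 n$ in place of $\log^4 n$. The proof uses no dual certificate, tangent
space, truncation or matrix concentration inequality. Instead, uniform convexity
shows that each new pattern shrinks the cone of feasible directions by a fixed
factor on average. A brief further argument, with one use of the matrix
Hoeffding inequality, recovers the optimal order $\log n$ established in 2026.
\end{abstract}

\section{Introduction}

\subsection{The phase retrieval problem}

An optical detector reports how bright a wave is and says nothing about its
phase. In discrete form, an object $\x\in\C^n$ is seen only through the numbers
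\begin{equation}
\label{eq:general}
y_j=|\va_j^*\x|^2,\qquad j=1,\ldots,m,
\end{equation}
where the sampling vectors $\va_j\in\C^n$ are known. Phase retrieval is the task
of reconstructing $\x$ from these data. Multiplying $\x$ by a scalar of modulus
one does not change them, so the goal is to find $\x\x^*$.

\subsection{Convex relaxation}

The equations \eqref{eq:general} are linear in $\x\x^*$. PhaseLift
\cite{CESV,CSV} keeps these equations and positive semidefiniteness, and forgets
the rank. It thus searches the convex set
\begin{equation}
\label{eq:feasible}
\{\mX:\ \mX\succeq\bm{0}\ \text{ and }\ \va_j^*\mX\va_j=y_j\ \text{ for all } j\}.
\end{equation}
When $\x\x^*$ is the only member of this set, a semidefinite program finds it,
whether or not one also minimizes the trace.

\subsection{This paper}

Cand\`es, Li and Soltanolkotabi \cite{CLS} proved that this happens for randomly
modulated Fourier measurements. Their proof and its later refinements
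\cite{GKK,HL,CJWX} have two main parts. One is a uniform injectivity estimate on
the tangent space at $\x\x^*$. The other is the iterative construction of an
approximate dual certificate. Both rest on matrix concentration.

We replace the two parts with one elementary lemma about random cones. Its only
probabilistic hypothesis concerns one \emph{fixed} direction and one pattern. To
check it, we need just the second and fourth moments of a scalar random variable.

\subsection{Coded diffraction patterns}

Let $\vf_k=(e^{2\pi ikt/n})_{t=0}^{n-1}$. Let $\mD_1,\ldots,\mD_L$ be independent
copies of a diagonal matrix $\mD$ whose diagonal entries are independent copies
of a complex random variable $d$. The sampling vectors and the data are
\begin{equation}
\label{eq:model}
\va_{\ell,k}=\mD_\ell\vf_k,\qquad y_{\ell,k}=|\vf_k^*\mD_\ell^*\x|^2,
\qquad 1\le\ell\le L,\quad 0\le k\le n-1.
\end{equation}
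The $n$ intensities with a common index $\ell$ form one \emph{coded diffraction
pattern}.

\subsection{Main result}

Following \cite{CLS}, call $d$ \emph{admissible} if $d$ and $-d$ have the same
law, $|d|\le M$, and\footnote{In \cite{CLS} the last condition is printed as
$\E|d|^4=2\E|d|^2$, and the normalization $\E|d|^2=1$ is made at the start of the
proofs. The scale-invariant form is $\E|d|^4=2(\E|d|^2)^2$. Rescaling $d$ does not
change \eqref{eq:feasible}. Section \ref{sec:discussion} treats other values of
the fourth moment.}
\begin{equation}
\label{eq:moments}
\E d^2=0,\qquad \E|d|^2=1,\qquad \E|d|^4=2.
\end{equation}

\begin{theorem}
\label{thm:main}
Fix $\x\in\C^n$ with $n\ge2$, and let $\gamma\ge1$. If $d$ is admissible and
\[
L\ge c\,\gamma\log^2 n,\qquad c=2\cdot10^7M^{12},
\]
then with probability at least $1-n^{-\gamma}$ the feasible set
\eqref{eq:feasible} for the data \eqref{eq:model} is $\{\x\x^*\}$.
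\end{theorem}

Since $\log^2n\le3\log^4n$ for $n\ge2$, this contains \cite[Theorem 1.1]{CLS}.
The constant there also depends on $M$, implicitly, and such a dependence cannot
be avoided.\footnote{For $0<\theta<1$, let $|d|^2$ equal $1-\theta$ with
probability $1/(1+\theta^2)$ and $1+1/\theta$ otherwise, and give $d$ an
independent uniform phase. This law is admissible, yet the first two coordinate
vectors yield identical data with probability at least $1-2L\theta^2$.} Our
lemmas also give a quick route to the best possible number of patterns.

\begin{theorem}
\label{thm:optimal}
The conclusion of Theorem \ref{thm:main} holds whenever $L\ge c'\gamma\log n$,
where $c'$ depends only on $M$.
\end{theorem}

The proof of Theorem \ref{thm:main} takes nothing for granted beyond the
inequalities of Markov, Jensen and H\"older, the last for both scalars and
matrices. Theorem \ref{thm:optimal} is a supplement and is not used in that proof.

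\subsection{Other approaches and related works}

Gross, Krahmer and Kueng \cite{GKK} obtained failure probability $e^{-\omega}$
from $O(\omega\log^2n)$ patterns, for real modulations and odd $n$. They also
showed that on the order of $\log n$ patterns can be necessary. Huang and Li
\cite{HL} reached $O(\gamma\log n)$ patterns with failure probability
$n^{-\gamma}$, by varying the batch sizes and truncating adaptively in the
construction of the certificate. Both papers add the constraint
$\tr(\mX)=\twonorm{\x}^2$ to \eqref{eq:feasible}. Cai, Jin, Wu and Xia
\cite{CJWX} work without this constraint and prove stability to noise with
$O(\log n)$ patterns. The orders in our two theorems are therefore known. The
contribution of this paper is the proof.

Several of its ideas have earlier sources. Phrasing exact recovery as the event
that a cone meets a null space trivially is standard \cite{CRPW}. Comparing low
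moments of a single measurement is the usual first step of the small-ball method
\cite{TroppConvex,KRT,KS}, and Krahmer and St\"oger \cite{KS} also use the fact
that a feasible direction has at most one negative eigenvalue. That method goes on
to bound an empirical process over independent sampling vectors, which
\eqref{eq:model} does not provide. Uniform convexity of the Schatten norms, in the
quantitative form we need, is due to Tomczak-Jaegermann \cite{TJ} and to Ball,
Carlen and Lieb \cite{BCL}. Replacing the exponent $1$ by one near $1+1/\log n$ is
a familiar device from mirror descent \cite{NY}.

Finally, using fresh randomness at each step to force geometric decay is the
principle behind Gross's golfing scheme \cite{Gross}, on which
\cite{CLS,GKK,HL,CJWX} all rely. It also underlies the randomized Kaczmarz method
\cite{SV}. Lemma \ref{lem:cones} may be viewed as a primal counterpart of golfing,
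in which nothing has to be constructed and no errors accumulate. We are not aware
of an earlier statement of it.

\section{Proofs}

Write $\mathcal{S}$ for the real vector space of Hermitian $n\times n$ matrices.
The Schatten norm $\|\mH\|_p$ is the $\ell_p$ norm of the singular values of $\mH$,
so $p=1,2,\infty$ give the nuclear, Frobenius and operator norms. The sampling
vectors of a generic pattern are $\va_k=\mD\vf_k$. We say that a norm is
\emph{$\eta$-convex}, for some $\eta>0$, if
\begin{equation}
\label{eq:convex}
\Bigl\|\frac{\vu+\vv}{2}\Bigr\|\le1-\eta\|\vu-\vv\|^2
\qquad\text{whenever }\|\vu\|\le1\text{ and }\|\vv\|\le1.
\end{equation}
By the parallelogram law, a Euclidean norm is $\frac18$-convex. The signal enters
the proof of Theorem \ref{thm:main} only through the closed convex cone
\[
K_{\x}=\{\mH\in\mathcal{S}:\ \vv^*\mH\vv\ge0\text{ for all }\vv\perp\x\},
\]
which contains $\mX-\x\x^*$ for every $\mX\succeq\bm{0}$.

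\subsection{Preliminaries}

We use three known facts, each proved in a few lines in the Appendix. The first
two are close to calculations in \cite{CLS,GKK}. The third is an easy case of the
results in \cite{TJ,BCL}.

\begin{lemma}
\label{lem:moments}
For every $k$, every $\mH\in\mathcal{S}$ and every unit vector $\vv$,
\[
\E\va_k\va_k^*=\mI,\qquad
\E(\va_k^*\mH\va_k)\va_k\va_k^*=\mH+\tr(\mH)\mI,\qquad
\E|\va_k^*\vv|^8\le105M^8.
\]
\end{lemma}

\begin{lemma}
\label{lem:upper}
For every realization of $\mD$ and every $\mH\in\mathcal{S}$,
\[
\frac1n\sum_k|\va_k^*\mH\va_k|\le M^2\|\mH\|_1.
\]
\end{lemma}

\begin{lemma}
\label{lem:schatten}
If $q\ge2$ is an even integer and $1/p+1/q=1$, then $\|\cdot\|_p$ is
$\frac1{8q}$-convex on $\mathcal{S}$.
\end{lemma}

\subsection{Intersections of random cones}

The next lemma turns a statement about each fixed direction into a statement about
all directions at once.

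\begin{lemma}
\label{lem:cones}
Let a subspace of $\R^N$ carry an $\eta$-convex norm with
$\max_j|h_j|\le\|\h\|\le\sum_j|h_j|$. In this subspace, let $K$ be a fixed closed
convex cone and let $C,C_1,\ldots,C_L$ be i.i.d.\ random closed convex cones.
Suppose that, for some $\kappa>0$,
\begin{equation}
\label{eq:far}
\E\dist(\h,C)\ge\kappa\qquad\text{for each fixed }\h\in K\text{ with }\|\h\|=1,
\end{equation}
the distance being measured in the given norm. Then
\[
\P\bigl(K\cap C_1\cap\cdots\cap C_L\ne\{\bm{0}\}\bigr)\le2Ne^{-\eta\kappa^2L}.
\]
\end{lemma}

\begin{proof}
Put $K_0=K$ and $K_\ell=K_{\ell-1}\cap C_\ell$. Let $g$ be one of the $2N$
functionals $\h\mapsto\pm h_j$, and set\footnote{In our applications the cones are
defined by finitely many equations or non-strict inequalities that depend
continuously on the modulation. Hence $w_\ell$ and $\dist(\h,C)$ are
semicontinuous, and in particular measurable. No measurable choice of maximizers
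is needed.}
\[
w_\ell=w_\ell(g)=\max\{g(\h):\ \h\in K_\ell,\ \|\h\|\le1\}.
\]
Then $1\ge w_0\ge w_1\ge\cdots\ge0$. We claim that
\begin{equation}
\label{eq:decay}
\E[w_{\ell+1}\mid C_1,\ldots,C_\ell]\le(1-\eta\kappa^2)\,w_\ell.
\end{equation}
Fix $C_1,\ldots,C_\ell$. We may assume that $w_\ell>0$. Choose a maximizer
$\h_\ell$ for $w_\ell$, which must have norm one. Now reveal $C_{\ell+1}$ and let
$\h_{\ell+1}$ be a maximizer for $w_{\ell+1}$. The midpoint of the two maximizers
lies in the convex cone $K_\ell$, and $\h_{\ell+1}$ lies in $C_{\ell+1}$. Hence,
by \eqref{eq:convex},
\[
w_{\ell+1}\le g\Bigl(\frac{\h_\ell+\h_{\ell+1}}2\Bigr)
\le w_\ell\Bigl\|\frac{\h_\ell+\h_{\ell+1}}2\Bigr\|
\le w_\ell\bigl(1-\eta\dist(\h_\ell,C_{\ell+1})^2\bigr).
\]
Since $\h_\ell$ is fixed, \eqref{eq:far} and Jensen's inequality show that the
squared distance has mean at least $\kappa^2$. This proves \eqref{eq:decay}, and
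therefore $\E w_L(g)\le e^{-\eta\kappa^2L}$.

If $K_L$ contains a vector $\h$ of norm one, then
$\sum_gw_L(g)\ge\sum_j|h_j|\ge1$. By Markov's inequality, this has probability at
most $2Ne^{-\eta\kappa^2L}$.
\end{proof}

\subsection{Injectivity on average}

\begin{lemma}
\label{lem:lower}
Let $\alpha=1/(115M^4)$. For every $k$ and every fixed $\mH\in K_{\x}$,
\[
\E|\va_k^*\mH\va_k|\ge\alpha\|\mH\|_1.
\]
\end{lemma}

\begin{proof}
Normalize $\|\mH\|_1=1$ and put $\xi=\va_k^*\mH\va_k$. Every two-dimensional
subspace of $\C^n$ contains a nonzero vector orthogonal to $\x$, so $\mH$ has at
most one negative eigenvalue. Hence $1\le\tr(\mH)+2\|\mH\|_2$. By Lemma
\ref{lem:moments} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:second}
\E\xi^2=\|\mH\|_2^2+(\tr\mH)^2\ge1/5.
\end{equation}
Next take an eigenvalue decomposition $\mH=\sum_j\lambda_j\vv_j\vv_j^*$. Since
$\sum_j|\lambda_j|=1$, Jensen's inequality gives
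$\xi^4\le\sum_j|\lambda_j||\va_k^*\vv_j|^8$, and so $\E\xi^4\le105M^8$. H\"older's
inequality $(\E\xi^2)^3\le(\E|\xi|)^2\,\E\xi^4$ now yields
$(\E|\xi|)^2\ge1/(125\cdot105M^8)\ge\alpha^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $C_\ell=\{\mH\in\mathcal{S}:\va_{\ell,k}^*\mH\va_{\ell,k}=0\text{ for all }k\}$
be the null space of the $\ell$th pattern, and let $C$ be that of a generic
pattern. If $\mX$ is feasible, then $\mX-\x\x^*$ lies in
$K_{\x}\cap C_1\cap\cdots\cap C_L$. It suffices to show that this intersection is
$\{\bm{0}\}$.

Let $q$ be the smallest even integer with $q\ge\log n$, so that $2\le q\le4\log n$.
With $1/p+1/q=1$,
\[
\|\mH\|_p\le\|\mH\|_1\le n^{1/q}\|\mH\|_p\le e\|\mH\|_p.
\]
We apply Lemma \ref{lem:cones} to $(\mathcal{S},\|\cdot\|_p)$, whose $N=2n^2$
coordinates are the real and imaginary parts of the entries. We have
$\max_{s,t}|H_{st}|\le\|\mH\|_p\le\sum_{s,t}|H_{st}|$, and Lemma
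\ref{lem:schatten} allows $\eta=1/(32\log n)$.

To check \eqref{eq:far}, fix $\mH\in K_{\x}$ with $\|\mH\|_p=1$. For every
$\bm{G}\in C$, Lemma \ref{lem:upper} gives
\[
\frac1n\sum_k|\va_k^*\mH\va_k|=\frac1n\sum_k|\va_k^*(\mH-\bm{G})\va_k|
\le eM^2\|\mH-\bm{G}\|_p.
\]
Minimize over $\bm{G}$ and take expectations. By Lemma \ref{lem:lower},
\eqref{eq:far} holds with $\kappa=\alpha/(eM^2)$. Since
$32\cdot115^2e^2<4\cdot10^6$, the probability of failure is at most
\[
4n^2\exp\Bigl(-\frac{L}{4\cdot10^6M^{12}\log n}\Bigr)
\le n^{4-5\gamma}\le n^{-\gamma}.
\]
This proves Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:optimal}}

One factor of $\log n$ above came from $\eta$. To remove it, we spend half of the
patterns on reducing the problem to a cone in $\C^n$, where the Euclidean norm is
available. The reduction uses a truncated matrix like the one in \cite{CL}. It
also uses the matrix Hoeffding inequality \cite[Theorem 1.3]{TroppTail}: if
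$\bm{S}_1,\ldots,\bm{S}_J\in\mathcal{S}$ are independent and centered, with
$\|\bm{S}_\ell\|_\infty\le\Delta$ almost surely, then for all $t\ge0$,
\begin{equation}
\label{eq:hoeffding}
\P\Bigl(\Bigl\|\frac1J\sum_{\ell=1}^J\bm{S}_\ell\Bigr\|_\infty\ge t\Bigr)
\le2n\exp\Bigl(-\frac{Jt^2}{8\Delta^2}\Bigr).
\end{equation}
If $\mX\ne\bm{0}$ is feasible for the zero signal, then $\x\x^*+\mX$ is a second
feasible point for every signal $\x$. We may therefore assume $\x\ne\bm{0}$ and,
after rescaling, $\twonorm{\x}=1$.

\medskip\noindent\emph{The first half.} Put $J=\lfloor L/2\rfloor$,
$\epsilon=\alpha/8$ and $R=15M^4/\sqrt\epsilon$, and define
\[
\mY=\frac1J\sum_{\ell=1}^J\mY_\ell,\qquad
\mY_\ell=\frac1n\sum_k\bigl(\min\{|\va_{\ell,k}^*\x|^2,R\}-1-\epsilon\bigr)
\va_{\ell,k}\va_{\ell,k}^*.
\]
Without the truncation at $R$, the mean of $\mY_\ell$ would be
$\x\x^*-\epsilon\mI$ by Lemma \ref{lem:moments}. The truncation moves the mean by
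at most $\epsilon/2$ in operator norm, because for every unit vector $\vv$,
\[
\E(|\va_k^*\x|^2-R)_+|\va_k^*\vv|^2
\le R^{-2}\E|\va_k^*\x|^6|\va_k^*\vv|^2\le105M^8R^{-2}\le\epsilon/2.
\]
Here $z_+=\max\{z,0\}$. The weights in $\mY_\ell$ are at most $R$ in absolute
value, so Lemma \ref{lem:upper} applied to $\vv\vv^*$ gives
$\|\mY_\ell\|_\infty\le RM^2$. By \eqref{eq:hoeffding} with $\Delta=2RM^2$ and
$t=\epsilon/2$, we have $\|\mY-\x\x^*+\epsilon\mI\|_\infty<\epsilon$ except with
probability $2n\exp(-J\epsilon^2/(128R^2M^4))$. Fix a realization of the first $J$
patterns for which this holds. Then
\begin{equation}
\label{eq:Y}
\twonorm{\mY\x-\x}\le2\epsilon,\qquad
\vv^*\mY\vv<0\quad\text{for all nonzero }\vv\perp\x.
\end{equation}

\medskip\noindent\emph{Reduction to vectors.} Write $\mT(\h)=\x\h^*+\h\x^*$. In
$\C^n=\R^{2n}$, consider the closed convex cones
\[
K'=\{\h:\ \x^*\h\in\R,\ \Re\h^*\mY\x\ge0\},\qquad
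C'_\ell=\{\h:\ \va_{\ell,k}^*\mT(\h)\va_{\ell,k}\le0\text{ for all }k\}.
\]
Let $\mX$ be feasible and put $\mH=\mX-\x\x^*$. Then $\mH=\mT(\h)+\mP$, where
\[
\h=\mH\x-\tfrac12(\x^*\mH\x)\x,\qquad
\mP=(\mI-\x\x^*)\mX(\mI-\x\x^*)\succeq\bm{0},
\]
and $\x^*\h$ is real. All measurements of $\mH$ vanish and those of $\mP$ are
nonnegative, so $\h\in C'_\ell$ for every $\ell$. Since $\mY$ is a combination of
the matrices $\va_{\ell,k}\va_{\ell,k}^*$, we also have
\[
0=\tr(\mY\mH)=2\Re\h^*\mY\x+\tr(\mY\mP).
\]
By \eqref{eq:Y}, $\tr(\mY\mP)\le0$, with equality only if $\mP=\bm{0}$. Hence
$\h\in K'$, and $\h=\bm{0}$ forces $\mX=\x\x^*$. It remains to show that
$K'\cap C'_{J+1}\cap\cdots\cap C'_L=\{\bm{0}\}$.

\medskip\noindent\emph{The second half.} Fix a unit vector $\h\in K'$ and put
$\xi_k=\va_k^*\mT(\h)\va_k$ for a fresh pattern, with associated cone $C'$. We have
$\mT(\h)\in K_{\x}$ and $\|\mT(\h)\|_1^2\ge\|\mT(\h)\|_2^2=2+2(\x^*\h)^2\ge1$.
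Lemma \ref{lem:lower} therefore gives $\E|\xi_k|\ge\alpha$. Moreover,
\[
\E\xi_k=2\Re\h^*\x\ge2\Re\h^*(\x-\mY\x)\ge-4\epsilon=-\alpha/2.
\]
Thus $\E(\xi_k)_+=\frac12(\E|\xi_k|+\E\xi_k)\ge\alpha/4$. For every $\vu\in C'$,
Lemma \ref{lem:upper} gives
\[
\frac1n\sum_k(\xi_k)_+\le\frac1n\sum_k|\va_k^*\mT(\h-\vu)\va_k|
\le2M^2\twonorm{\h-\vu}.
\]
So Lemma \ref{lem:cones} applies to the last $L-J$ patterns with $N=2n$,
$\eta=1/8$ and $\kappa=\alpha/(8M^2)$. For $L\ge2$, the two failure probabilities
add up to at most $6ne^{-bL}\le n^4e^{-bL}$, where $0<b\le1$ depends only on $M$.
Taking $c'=5/b$ proves Theorem \ref{thm:optimal}. \qed

\section{Discussion}
\label{sec:discussion}

The $n$ measurements in a pattern are dependent, and this has been the main
obstacle in the analysis of the model. In the proof of Theorem \ref{thm:main} they
are combined only through Parseval's identity and linearity of expectation, so the
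dependence never has to be examined. For the same reason, both theorems hold for
any orthogonal basis $\{\vf_k\}$ whose entries have modulus one. This includes
multidimensional Fourier bases.

The exact value of $\E|d|^4$ is also unimportant for Theorem \ref{thm:main}. If the
last condition in \eqref{eq:moments} is replaced by $\E|d|^4=1+\sigma^2$, the
computation in the Appendix turns the identity in \eqref{eq:second} into
\[
\E\xi^2=(\tr\mH)^2+\sum_{s\ne t}|H_{st}|^2+\sigma^2\sum_tH_{tt}^2.
\]
This costs a factor $\min\{1,\sigma^2\}$ in \eqref{eq:second}, and the rest of the
proof is unchanged. The theorem thus holds whenever $|d|$ is not constant, with $c$
depending on $M$ and $\sigma$. If $|d|$ is constant, all coordinate vectors produce
the same data.

We have not optimized the constants, and their dependence on $M$ is worse than in
\cite{GKK,HL}. We have not treated noise, for which see \cite{CJWX}. As in
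\cite{CLS}, the guarantee is for a fixed signal. Lemma \ref{lem:lower} holds on the
union of all the cones $K_{\x}$, but that union is not convex, so Lemma
\ref{lem:cones} does not apply to it.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:moments}}

The entries $a_t$ of $\va_k$ are independent copies of $d$ multiplied by fixed
numbers of modulus one. Each is therefore symmetric, is bounded by $M$ and
satisfies \eqref{eq:moments}. This gives $\E\va_k\va_k^*=\mI$. It also gives
\[
\E\,\bar a_sa_ta_{s'}\bar a_{t'}=\delta_{st}\delta_{s't'}+\delta_{ss'}\delta_{tt'}.
\]
Indeed, both sides vanish if some index occurs exactly once, and both equal $2$ if
all four agree. If the indices form two distinct pairs, both sides equal $1$,
except when $s=t'\ne t=s'$. In that case both vanish, because $\E d^2=0$.
Multiplying by $H_{st}$ and summing over $s,t$ gives the $(s',t')$ entry of the
second identity.

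For the last bound, expand $|\va_k^*\vv|^8$ as a sum over tuples
$(t_1,\ldots,t_8)$. By symmetry, a term has mean zero if some index occurs an odd
number of times. Every other tuple is constant on the pairs of at least one of the
$105$ perfect matchings of $\{1,\ldots,8\}$. The tuples belonging to a given
matching contribute at most $M^8(\sum_t|v_t|^2)^4=M^8$ in total absolute value.
\qed

\subsection{Proof of Lemma \ref{lem:upper}}

For a unit vector $\vv$, Parseval's identity gives
$\frac1n\sum_k|\va_k^*\vv|^2=\twonorm{\mD^*\vv}^2\le M^2$. Apply this to each
eigenvector of $\mH$ and use the triangle inequality. \qed

\subsection{Proof of Lemma \ref{lem:schatten}}

We follow the classical argument by expansion and duality \cite{TJ,BCL}. Let
$\mU,\mV\in\mathcal{S}$, with $u=\|\mU\|_q$ and $v=\|\mV\|_q$. Expand
$\|\mU\pm\mV\|_q^q=\tr[(\mU\pm\mV)^q]$ into products of $q$ factors. When we average
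over the sign, the products with an odd number of factors $\mV$ cancel. We bound
the others by H\"older's inequality
$|\tr(\bm{Z}_1\cdots\bm{Z}_q)|\le\prod_j\|\bm{Z}_j\|_q$. This gives
\begin{equation}
\label{eq:smooth}
\frac{\|\mU+\mV\|_q^q+\|\mU-\mV\|_q^q}{2}
\le\sum_{j=0}^{q/2}\binom q{2j}u^{q-2j}v^{2j}\le(u^2+qv^2)^{q/2},
\end{equation}
where the last step uses
$\binom q{2j}=\binom{q/2}j\prod_{r=0}^{j-1}\frac{q-2r-1}{2r+1}\le\binom{q/2}jq^j$.

Now let $\bm{A},\bm{B}\in\mathcal{S}$ satisfy $\|\bm{A}\|_p,\|\bm{B}\|_p\le1$. Put
$\bm{S}=(\bm{A}+\bm{B})/2$ and $\bm{W}=(\bm{A}-\bm{B})/2$, with $s=\|\bm{S}\|_p$ and
$w=\|\bm{W}\|_p$. The norms $\|\cdot\|_p$ and $\|\cdot\|_q$ are dual on
$\mathcal{S}$, so we can choose $\mU,\mV\in\mathcal{S}$ with
\[
\|\mU\|_q=s,\quad\tr(\mU\bm{S})=s^2,\qquad
\|\mV\|_q=w/q,\quad\tr(\mV\bm{W})=w^2/q.
\]
By H\"older's inequality, Jensen's inequality and \eqref{eq:smooth},
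\[
s^2+\frac{w^2}q=\frac{\tr((\mU+\mV)\bm{A})+\tr((\mU-\mV)\bm{B})}2
\le\frac{\|\mU+\mV\|_q+\|\mU-\mV\|_q}2
\le\Bigl(s^2+\frac{w^2}q\Bigr)^{1/2}.
\]
Hence $s^2+w^2/q\le1$, and so $s\le1-w^2/(2q)=1-\|\bm{A}-\bm{B}\|_p^2/(8q)$. \qed

\end{document}
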